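\documentclass[english]{article}
\usepackage{geometry,babel,amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Enc}{\mathcal{C}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Sharp Encoding Rates For Spectral Neural Networks And The Allen-Cahn Equation Over Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much accuracy is lost when a neural solver for the Allen-Cahn equation compresses the initial condition to $K$ numbers. We work on a closed $d$-dimensional manifold, at a fixed positive time, and in the worst case over a ball of $C^r$ initial conditions, for an integer $r\ge1$. The encoder is continuous, and its features may be chosen adaptively and may couple up to $m$ locations at a time. With an unrestricted decoder, the optimal error has the exact order $K^{-((m+1)r+2\lceil m/2\rceil)/d}$. For $m=1$ the first $K$ spectral coefficients are already optimal. Thus, supplying the coefficients of the nonlinear term $f-f^3$, as proposed for spectral physics informed networks, cannot improve the rate. The same lower bound applies to Fourier neural operators, with $K$ the product of the numbers of layers, channels and modes. Nonlocal polynomial features attain all the higher rates.
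\end{abstract}

\section{Introduction}

Many neural solvers for time dependent Partial Differential Equations (PDEs) begin by compressing the initial condition to a short vector. What is lost at this stage cannot be recovered by a larger network or by longer training. For the heat equation very little is lost, since the discarded high frequencies decay exponentially. In a nonlinear equation they interact before they decay, and leave a lasting trace in the low frequencies.

Zelig and Dekel \cite{ZD} introduced spectral Physics Informed Neural Networks (PINNs) over manifolds, whose first block maps samples of the initial condition $f$ to $K$ coefficients. They proved approximation theorems for the heat equation on an interval. For the Allen-Cahn equation on the sphere and the torus they tested two ways of making the first block nonlinear. One is to supply the coefficients of $f-f^3$ together with those of $f$, which gave their most accurate models. The other is to use a convolutional encoder. We ask how much can be gained from the design of this block as $K$ grows.

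The answer depends on the number $m$ of locations that a feature couples at a time, which we call its order. For example, $\int f^3\phi_k$ has order one, although it is cubic. We consider continuous encoders, unrestricted decoders, a fixed time $T>0$, and the worst case over a ball in $C^r$ on a closed manifold of dimension $d$. In this setting we prove the following:
\begin{itemize}
\item[(i)] Every encoder of order $m$ with $K$ outputs has error at least $cK^{-\kappa_m/d}$, where
\begin{equation}\label{kappa}
\kappa_m:=(m+1)r+2\lceil m/2\rceil .
\end{equation}
Each feature may depend on the values of the previous ones. No bound on weights or Lipschitz constants is assumed.
\item[(ii)] This bound is attained for every $m$, up to a constant factor, by polynomial features of degree at most $m$ that are chosen in a bounded number of rounds. For $m=1$ it is also attained by the first $K$ spectral coefficients.
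\item[(iii)] The bound for $m=1$ applies to the input $f-f^3$ and to convolutional encoders of bounded depth and stencil. It also applies to Fourier neural operators \cite{FNO,SFNO}, where $K$ counts the spectral coefficients used in all layers and channels.
\end{itemize}

The first exponent $\kappa_1=2r+2$ has a classical origin. Johnson, Larsson, Thom\'ee and Wahlbin \cite{JLTW} found that rough data limit the order of Galerkin methods for semilinear parabolic equations, even at positive times. Crouzeix, Thom\'ee and Wahlbin \cite{CTW} obtained the essentially sharp order $2+2\alpha$ for bounded $H^\alpha$ data, $0\le\alpha<2$. These works concern particular linear discretizations of the data. We show that the barrier persists for all continuous, adaptive and nonlinear features of order one, and we find the exact rates beyond it.

In operator learning, upper bounds for the Allen-Cahn equation are known for DeepONets \cite{LMK} and for Fourier neural operators \cite{CSW}. A single mode suffices for universality if the number of channels may grow \cite{LLS}, and (iii) puts a quantitative limit on this exchange. Known lower bounds concern linear reconstruction spaces \cite{LMK}, worst cases in large classes of operators \cite{LS}, or parameters that depend continuously on the governing equation \cite{Sch}. Here the equation is fixed, and its solutions at time $T$ can be compressed faster than any power of $K$. The Borsuk-Ulam argument for continuous encoders \cite{DHM} therefore gives no algebraic bound by itself. We use its extension to products of spheres \cite{FH} to hide from the encoder every interaction among $m+1$ perturbations except the full one, which an encoder of order $m$ cannot see.

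Section 2 collects the analytic tools and Section 3 defines the order of an encoder. Section 4 states the main theorems. Section 5 applies them to the architectures for the sphere and the torus and to neural operators. Section 6 lists open questions. The proofs are in the appendix.

\section{Preliminaries}

\subsection{The Allen-Cahn equation}

Let $\M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$, with Laplace-Beltrami operator $\Delta$. For $\nu>0$ we denote by $S_tf$ the solution at time $t$ of
\begin{equation}\label{AC}
u_t=\nu\Delta u+u-u^3,\qquad u(\cdot,0)=f.
\end{equation}
We fix $T,R>0$ and integers $r,m\ge1$. The set of initial conditions is
\[
W:=\{f\in C^r(\M):\ \|f\|_{C^r}\le R\}.
\]
Constants $c,C>0$ may depend on $\M,\nu,T,R,r,m$, but not on $K$ or on the network. After rescaling the metric we may and do take $\nu=1$. The symbol $\|\cdot\|$ denotes the supremum norm and the associated operator norm.

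We use the following standard parabolic facts (see \cite{Gri} and \cite[Chapter 15]{Tay}). For continuous data, \eqref{AC} has a unique global solution, and the maximum principle gives
\begin{equation}\label{stable}
\|S_tf\|\le\max(1,\|f\|),\qquad \|S_tf-S_t\tilde f\|\le e^t\|f-\tilde f\|.
\end{equation}
If $|V(x,t)|\le b$, then the propagator of $z_t=\Delta z+Vz$ over a time $t$ lies between $e^{-bt}e^{t\Delta}$ and $e^{bt}e^{t\Delta}$ on nonnegative functions. The heat kernel is bounded above and below by positive constants for $T/4\le t\le T$. For $0<t\le T$, the operator $e^{t\Delta}$ is uniformly bounded on $C^j$ and maps $C^j$ to $C^{j+1}$ with norm $O(t^{-1/2})$. By Duhamel's formula, $S_tW$ is therefore bounded in $C^r$ for $0\le t\le T$, and $S_TW$ is bounded in every $C^j$.

\subsection{Spectral approximation over manifolds}

Let $\{\phi_k\}_{k\ge1}$ be an orthonormal basis of eigenfunctions of $-\Delta$, with nondecreasing eigenvalues $\lambda_k$. Put $U(\lambda):=\operatorname{span}\{\phi_k:\lambda_k\le\lambda\}$. Weyl's law gives
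\begin{equation}\label{weyl}
\dim U(\lambda)\le C(1+\lambda)^{d/2}.
\end{equation}
We need the following consequence of the kernel estimates for smooth spectral multipliers.

\begin{thm}[{\cite[Section 3]{KP}}]\label{thm:mult}
There is an integer $k_0$ such that for every Schwartz function $\psi$ and $0<s\le T+2$,
\[
\|\psi(-s\Delta)\|\le C\max_{j\le k_0}\,\sup_{\lambda\ge0}\,(1+\lambda)^{k_0}|\psi^{(j)}(\lambda)|.
\]
\end{thm}

Fix a smooth $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Define the filters $P_s:=\chi(-s\Delta)$ and $Q_s:=I-P_s$. The range of $P_s$ lies in $U(2/s)$. Theorem \ref{thm:mult} and the contractivity of $e^{t\Delta}$ imply
\begin{equation}\label{filters}
\|e^{-t\Delta}P_s\|\le C\quad(0\le t\le s),\qquad
\|e^{t\Delta}Q_s\|\le Ce^{-t/(2s)}\quad(t\ge0),\qquad
\|s\Delta e^{s\Delta}\|\le C.
\end{equation}
We also have the Jackson estimate
\begin{equation}\label{jackson}
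\|e^{t\Delta}Q_{h^2}f\|\le Ch^re^{-t/(4h^2)}\|f\|_{C^r},\qquad 0<h\le1,\quad t\ge0.
\end{equation}
Indeed, for $\|f\|_{C^r}\le1$, mollification in charts with a kernel of order $r$ gives $f_h$ with $\|f-f_h\|\le Ch^r$ and $\|\Delta^rf_h\|\le Ch^{-r}$. The case $t=0$ follows by applying Theorem \ref{thm:mult} to the dyadic pieces of $(1-\chi(\lambda))\lambda^{-r}$. For $t>0$ use $Q_{h^2}=Q_{2h^2}Q_{h^2}$ and \eqref{filters}.

\section{The order of a transformation block}

The network of \cite{ZD} is a composition of a transformation block, a time stepping block and a reconstruction block. We call the first the encoder and merge the other two into a decoder. We also let the decoder read the value $f(x)$, so that the approximation to $S_Tf(x)$ is
\[
\Phi(\Enc(f),x,f(x)),\qquad \Enc:W\to\R^K,\quad \Phi:\R^K\times\M\times\R\to\R .
\]
The function $\Phi$ is arbitrary, and so is the number of samples that $\Enc$ reads.

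\begin{defn}\label{def:order}
A functional $\Lambda:W\to\R$ has \emph{order $m$} if
\begin{equation}\label{order}
\sum_{\sigma\in\{\pm1\}^{m+1}}\sigma_1\cdots\sigma_{m+1}\,\Lambda\Big(f+\sum_{i=1}^{m+1}\sigma_ig_i\Big)=0
\end{equation}
whenever $g_1,\dots,g_{m+1}$ have pairwise disjoint supports and all the arguments lie in $W$. An \emph{encoder of order $m$} is a map $\Enc=(\Enc_1,\dots,\Enc_K):W\to\R^K$, continuous in the $C^r$ norm, of the form
\[
\Enc_j(f)=\Lambda_j\big(f;\Enc_1(f),\dots,\Enc_{j-1}(f)\big),\qquad 1\le j\le K,
\]
where $\Lambda_j(\cdot\,;y)$ has order $m$ for each fixed $y\in\R^{j-1}$.
\end{defn}

Here order $m$ means order at most $m$. Condition \eqref{order} holds whenever $\Lambda(f+\sum_i\sigma_ig_i)$ is a sum or an integral of terms that each omit one of the signs. This covers all polynomial functionals of degree at most $m$. It also covers
\[
\Lambda(f)=\int_{\M^m}G\big(x_1,\dots,x_m,f(x_1),\dots,f(x_m)\big)\,d\mu,
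\]
for any continuous $G$ and any finite measure $\mu$, including discrete ones. The function $G$ may depend on derivatives of $f$ at the same points as well. In particular, samples, spectral coefficients and the coefficients of $f-f^3$ all have order one.

Some assumption such as continuity is necessary. A single discontinuous functional of order one can store any number of rounded samples in its digits.

\section{Sharp rates for the Allen-Cahn equation}

Define
\[
E_m(K):=\inf_{\Enc,\Phi}\ \sup_{f\in W}\ \sup_{x\in\M}\big|S_Tf(x)-\Phi(\Enc(f),x,f(x))\big|,
\]
where $\Enc$ ranges over the encoders of order $m$ with $K$ outputs. Our main result is the following.

\begin{thm}\label{thm:main}
With $\kappa_m$ as in \eqref{kappa}, for all $K\ge1$,
\[
cK^{-\kappa_m/d}\le E_m(K)\le CK^{-\kappa_m/d}.
\]
\end{thm}

The restriction on the order is the source of these algebraic rates. Since $S_TW$ is bounded in every $C^j$, the continuous map $f\mapsto(\langle S_Tf,\phi_k\rangle)_{k\le K}$ gives an error that decays faster than any power of $K$.

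The exponent has a simple interpretation. Details of size $h=K^{-1/d}$ have amplitude $h^r$ and survive for a time $h^2$. The first interaction that the encoder misses involves $m+1$ of them. To combine $m+1$ factors, a cubic nonlinearity must act at least $\lceil m/2\rceil$ times, and each action costs a factor $h^2$.

\subsection{The lower bound}

\begin{thm}\label{thm:lower}
There is $c>0$ with the following property. For every $K\ge1$ and every encoder $\Enc$ of order $m$ with $K$ outputs, there are a constant $a$ and smooth functions $g_1,\dots,g_{m+1}$, with supports at mutual distance at least $cK^{-1/d}$, such that the functions
\[
f_\sigma=a+\sum_{i=1}^{m+1}\sigma_ig_i,\qquad\sigma\in\{\pm1\}^{m+1},
\]
belong to $W$, all have the same code $\Enc(f_\sigma)$, and satisfy
\begin{equation}\label{top}
\Big|2^{-m-1}\sum_\sigma\sigma_1\cdots\sigma_{m+1}\,S_Tf_\sigma(x)\Big|\ge cK^{-\kappa_m/d},\qquad\forall x\in\M.
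\end{equation}
The conclusion remains true if \eqref{order} is assumed only for supports at mutual distance at least $cK^{-1/d}$.
\end{thm}

For fixed $x$, the output $\Phi(\Enc(f_\sigma),x,f_\sigma(x))$ depends on at most one sign. Subtracting it from $S_Tf_\sigma(x)$ does not change the sum in \eqref{top}. Hence the absolute error, averaged over $\sigma$, is at least $cK^{-\kappa_m/d}$ at every point of $\M$. This gives the lower bound in Theorem \ref{thm:main}. For measurable outputs it gives the same bound in $L_1(\M)$, and so in every $L_p(\M)$ with $p\ge1$.

\subsection{Optimal encoders}

\begin{thm}\label{thm:upper}
For all sufficiently large $K$ there is an encoder of order $m$ with at most $K$ outputs whose code determines a function $q\in\operatorname{span}\{\phi_k\}_{k\le K}$ with
\[
\|S_Tf-S_Tq\|\le CK^{-\kappa_m/d},\qquad\forall f\in W.
\]
The encoder works in $\kappa_m+1$ rounds. Given the outputs of the earlier rounds, each feature is a polynomial of degree at most $m$ in finitely many samples of $f$.
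\end{thm}

This gives the upper bound in Theorem \ref{thm:main}, since the zero decoder suffices for bounded $K$. The features apply heat filters to the high frequency part of $f$ before multiplying and projecting. The idea of correcting the initial condition of a reduced model is classical \cite{FST,Rob}. We implement it by a Lyapunov-Perron equation whose frequency cutoff moves with time.

For $m=1$ no correction is needed. The next statement is the analogue, in our setting, of the Galerkin estimate of \cite{CTW}.

\begin{thm}\label{thm:spectral}
If $f,\tilde f\in W$ have the same first $K$ spectral coefficients, then
\[
\|S_Tf-S_T\tilde f\|\le CK^{-(2r+2)/d}.
\]
\end{thm}

A decoder may therefore evolve any element of $W$ with the given coefficients, and it will attain the order of $E_1(K)$.

\section{The sphere, the torus and neural operators}

On the sphere, the transformation block $\tilde{\Enc}$ of \cite{ZD} is one dense layer. On the torus it consists of a few convolution layers followed by a dense layer. Both are covered by the next result.

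\begin{cor}\label{cor:ZD}
Fix $\varrho>0$, and let $\vec F$ be the vector of samples of $f$ at $L$ fixed points. Let $\tilde{\Enc}$ be a dense layer with $K$ outputs, each of whose inputs is a continuous function of the samples in a set of diameter at most $\varrho L^{-1/d}$. Suppose that a network depends on $f$ only through $\tilde{\Enc}(\vec F)$ and $\tilde{\Enc}(\vec F-\vec F^3)$. Then for some $f\in W$ its $L_1$ error at time $T$ is at least $cK^{-(2r+2)/d}$. The constant may depend on $\varrho$, but not on $L$, the weights or the later blocks.
\end{cor}

This does not conflict with the experiments in \cite{ZD}, which use fixed finite dimensional families and decoders of limited size. An additional input can make such a decoder easier to train. It cannot improve the order of the best attainable worst case error over $W$. Table \ref{tab} lists the rates on surfaces.

\begin{table}[ht]
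\centering
\begin{tabular}{|l|c|}
\hline
Encoder & Order of the error with the best decoder\\
\hline\hline
Spectral coefficients of $f$ & $K^{-(r+1)}$\\ \hline
Spectral coefficients of $f$ and of $f-f^3$ & $K^{-(r+1)}$\\ \hline
Best encoder of order 1 & $K^{-(r+1)}$\\ \hline
Best encoder of order 2 & $K^{-(3r/2+1)}$\\ \hline
Best encoder of order 3 & $K^{-(2r+2)}$\\ \hline
Best encoder of order 4 & $K^{-(5r/2+2)}$\\ \hline
\end{tabular}
\caption{\label{tab}Allen-Cahn equation on the sphere or the torus: worst case error over $W$ at a fixed time $T>0$.}
\end{table}

Neural operators keep the full resolution of $f$ in every layer, so they have no explicit bottleneck. However, different locations communicate only through spectral coefficients. Consider a network with $D$ layers, $w$ channels and $M$ modes,
\begin{equation}\label{fno}
v_0(x)=G_0(x,f(x)),\qquad v_{l+1}(x)=G_{l+1}\big(x,v_l(x),(\langle v_l,\phi_k\rangle)_{k\le M}\big),\quad0\le l<D,
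\end{equation}
where $v_l(x)\in\R^w$, the $G_l$ are arbitrary continuous maps, and the output is a coordinate of $v_D$. The inner products may be replaced by quadratures. This form includes the layers of Fourier neural operators and of their spherical versions, with continuous activations.

\begin{cor}\label{cor:fno}
For every network \eqref{fno} there is $f\in W$ for which the $L_1$ distance between the output and $S_Tf$ is at least $c(DwM)^{-(2r+2)/d}$.
\end{cor}

For the heat equation, by contrast, one layer with one channel already has $L_2$ error at most $Ce^{-\lambda_{M+1}T}$.

\section{Conclusions and future work}

For the Allen-Cahn equation with $C^r$ data at a fixed positive time, we have found the exact rate of continuous encoders of each order. Pointwise nonlinear features do no better than spectral coefficients, while each additional coupled location gives a strictly better exponent.

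Our upper bounds count encoder outputs. They do not control the number of samples, the number of weights or the cost of training. We have not tracked the dependence on $\nu$, which matters for thin interfaces. We also leave open whether the rates for $m\ge2$ can be reached in a single round.

\appendix
\section{Appendix}

The following identity is used for both bounds. If exactly $o$ of the integers $j_1,j_2,j_3\ge0$ are odd, then
\begin{equation}\label{parity}
\lfloor(j_1+j_2+j_3)/2\rfloor=\lfloor j_1/2\rfloor+\lfloor j_2/2\rfloor+\lfloor j_3/2\rfloor+\lfloor o/2\rfloor,\qquad\lfloor o/2\rfloor\in\{0,1\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $n=m+1$ and $[n]=\{1,\dots,n\}$. Call $A\subset[n]$ \emph{proper} if $A\ne\emptyset,[n]$, and write $\sigma^A=\prod_{i\in A}\sigma_i$.

We choose parameters in the following order: $B$ and $\Theta$ large, $\theta$ small, $J$ large, $\epsilon_0$ small, and $c_0$ small. None depends on $K$ or $\Enc$. Set
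\[
H=c_0K^{-1/d},\qquad h=\theta H,\qquad\epsilon=\epsilon_0h^r,\qquad t_j=2^j\Theta H^2\quad(j\ge0).
\]
We may assume that $H,\epsilon\le1$ and $t_0\le T/2$. In Steps 1--5, constants may depend on $B$ and $\Theta$ once these are fixed, but not on the later parameters. The exception is $C_\theta$, which may also depend on $\theta$.

\medskip\noindent\textbf{Step 1. The initial conditions.}
Take local coordinates $(x_1,\dots,x_d)$ with $|\nabla x_1|=1$, for instance Fermi coordinates about a small hypersurface. In a fixed closed coordinate cube choose $N\ge cH^{-d}$ disjoint open cubes of side $H$. Let $\eta_1,\dots,\eta_N$ be copies of a fixed nonzero smooth bump $0\le\eta\le1$, rescaled and translated to have compact support in these cubes.

Given $\xi=(\xi_1,\dots,\xi_m)\in([-1,1]^N)^m$, let $\xi_n$ be the coordinatewise product of $\xi_1,\dots,\xi_m$, and put $\alpha_i=\sum_l\xi_{i,l}\eta_l$ for $i\in[n]$. Then
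\begin{equation}\label{square}
\alpha_1\cdots\alpha_n=\sum_{l=1}^N(\xi_{1,l}\cdots\xi_{m,l})^2\eta_l^n\ge0.
\end{equation}
Let $k_i=2^{i-1}$ for $i\le m$ and $k_n=k_1+\dots+k_m$. The set of frequencies $F_A=\{\sum_{i\in A}\pm k_i\}$ satisfies
\begin{equation}\label{resonance}
0\notin F_A\quad\text{for proper }A,\qquad 0\in F_{[n]}.
\end{equation}
Fix smooth $1$-periodic functions $\pi_1,\dots,\pi_n$ with mean $1$ and pairwise disjoint supports. With $a=\min(1,R)/2$, define
\[
b_i=\alpha_i\cos(k_ix_1/h),\qquad \tilde b_i=b_i\,\pi_i(Jx_1/h),\qquad g_i=\epsilon\tilde b_i,\qquad f_\sigma=a+\sum_{i=1}^n\sigma_ig_i.
\]
The supports of the $g_i$ are at mutual distance at least $ch/J$, and $\|g_i\|_{C^r}\le C\epsilon_0J^r$. We choose $\epsilon_0$ so that $f_\sigma\in W$ and $\|f_\sigma\|\le1$ for all $\xi$ and $\sigma$. Finally, put
\[
u_A(t)=2^{-n}\sum_\sigma\sigma^AS_tf_\sigma,\qquad\text{so that}\qquad S_tf_\sigma=\sum_A\sigma^Au_A(t).
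\]
By Parseval's identity and \eqref{stable}, $\sum_Au_A^2\le1$ pointwise.

\medskip\noindent\textbf{Step 2. The choice of $\xi$.}
For every proper $A$ we require
\begin{equation}\label{conditions}
\sum_\sigma\sigma^A\Enc(f_\sigma)=0,\qquad u_A(t_j)\perp U(2B/t_j)\quad\text{for all }t_j\le T.
\end{equation}
The second condition implies $u_A(t_j)=Q_{t_j/B}u_A(t_j)$. By \eqref{filters} we can fix $B$ so that it gives
\begin{equation}\label{quarter}
\|e^{t_j\Delta}u_A(t_j)\|\le\tfrac14\|u_A(t_j)\|.
\end{equation}
By \eqref{weyl} and summation of a geometric series, \eqref{conditions} consists of
\[
p\le2^n\big(K+C\Theta^{-d/2}H^{-d}\big)
\]
scalar equations, with $C$ independent of $\Theta$. We fix $\Theta$ so large, and take $c_0$ so small, that $mp\le N/2$.

Each equation is continuous in $\xi$. Let $\delta\in\{\pm1\}^m$ act by $\xi_i\mapsto\delta_i\xi_i$, and put $\delta_n=\delta_1\cdots\delta_m$. This action replaces $f_\sigma$ by $f_{\delta\sigma}$, so it multiplies an equation indexed by $A$ by $\delta^A$. For proper $A$ this is a nontrivial character of $\{\pm1\}^m$. Indeed, it equals $\prod_{i\in A}\delta_i$ if $n\notin A$, and $\prod_{i\notin A}\delta_i$ if $n\in A$.

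Let $\Sigma$ be the set of points of $[-1,1]^N$ with at most $p$ coordinates in $(-1,1)$. Such points are used in the same way for linear widths of the cube \cite{Pin}. The set $\Sigma$ is the $p$-skeleton of the cube, so it is symmetric and $(p-1)$-connected. Hence there is a continuous odd map $\mathbb S^p\to\Sigma$: inductively, extend an odd map from the equator to one hemisphere, and reflect.

Using this map in each of the $m$ factors, our equations become a section of a sum of $p$ nontrivial real line bundles over $(\R\mathrm P^p)^m$. The top Stiefel-Whitney class of this sum is a product of $p$ nonzero linear forms in
\[
H^*\big((\R\mathrm P^p)^m;\mathbb F_2\big)=\mathbb F_2[z_1,\dots,z_m]/(z_1^{p+1},\dots,z_m^{p+1}).
\]
It is nonzero, because the relations begin in degree $p+1$. Thus the section has a zero (this is the product Borsuk-Ulam argument of \cite{FH}). We fix a corresponding solution $\xi\in\Sigma^m$ of \eqref{conditions}.

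For at least $N-mp\ge N/2$ indices $l$, all the numbers $\xi_{i,l}$ equal $\pm1$. So \eqref{square} gives
\begin{equation}\label{mass}
\int_\M\alpha_1\cdots\alpha_n\ge c.
\end{equation}
Moreover, all the $f_\sigma$ have the same code. Suppose that their first $j-1$ outputs agree. Then the $j$-th outputs are values of one and the same functional of order $m$, so $\sum_\sigma\sigma^A\Enc_j(f_\sigma)=0$ for $A=[n]$. By \eqref{conditions} the same holds for every other nonempty $A$. Hence $\Enc_j(f_\sigma)$ is independent of $\sigma$, which completes the induction. It remains to bound $|u_{[n]}(T)|$ from below.

\medskip\noindent\textbf{Step 3. Rescaling.}
Put $\rho_j=\epsilon^jh^{2\lfloor j/2\rfloor}$, $X_A=u_A/\rho_{|A|}$ and $s=t/h^2$. With $\triangle$ denoting symmetric difference, \eqref{AC} becomes
\begin{equation}\label{system}
(\partial_s-h^2\Delta)X_A=h^2X_A-\sum_{A_1\triangle A_2\triangle A_3=A}\gamma(A_1,A_2,A_3)\,X_{A_1}X_{A_2}X_{A_3}.
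\end{equation}
Initially $X_\emptyset=a$, $X_{\{i\}}=\tilde b_i$, and the other components vanish. If $o$ of the three sets have odd size, then \eqref{parity} gives
\[
\gamma=\frac{h^2\rho_{|A_1|}\rho_{|A_2|}\rho_{|A_3|}}{\rho_{|A|}}=h^{2-2\lfloor o/2\rfloor}(\epsilon h)^{|A_1|+|A_2|+|A_3|-|A|}.
\]
The last exponent is even and nonnegative, and it is zero exactly for disjoint sets. Call a triple \emph{leading} if its members are disjoint and $o\ge2$. Then $\gamma=1$ for leading triples and $0<\gamma\le h^2$ for all others. The members of a leading triple are strictly smaller than $A$, and at least two of them are proper. Leading triples exist exactly when $|A|\ge2$: take two singletons and the rest of $A$.

Let $Z_A$ solve the triangular system
\begin{equation}\label{reduced}
(\partial_s-h^2\Delta)Z_A=-\sum_{\rm leading}Z_{A_1}Z_{A_2}Z_{A_3},
\end{equation}
with the initial values of $X$, except that $b_i$ replaces $\tilde b_i$. In particular $Z_\emptyset\equiv a$. We claim that at $s_0:=t_0/h^2=\Theta\theta^{-2}$,
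\begin{equation}\label{compare}
\|X_A(s_0)-Z_A(s_0)\|\le C_\theta(h^2+J^{-1})\le\theta^4,
\end{equation}
provided that $J$ is large and $c_0$ is small.

To see this, let $\tilde Z$ solve \eqref{reduced} with the initial values of $X$. By triangularity, $Z$ and $\tilde Z$ are bounded by $C_\theta$ on $[0,s_0]$. Gronwall's inequality gives $\|X_A-\tilde Z_A\|\le C_\theta h^2$ as long as these differences are at most $1$. For small $h$ this bound therefore holds on all of $[0,s_0]$.

Next write $\pi_i-1=\Pi_i''$ with $\Pi_i$ smooth and periodic. Since $|\nabla x_1|=1$,
\[
\tilde b_i-b_i=h^2\Delta\big(J^{-2}b_i\,\Pi_i(Jx_1/h)\big)+O(J^{-1}).
\]
By \eqref{filters}, the difference $\tilde Z_{\{i\}}-Z_{\{i\}}=e^{sh^2\Delta}(\tilde b_i-b_i)$ is $O(J^{-1})$ for $J^{-1}\le s\le s_0$. It is $O(1)$ for $s\le J^{-1}$, so its norm has integral at most $C_\theta/J$ over $[0,s_0]$. Duhamel's formula and induction on $|A|$ now give $\|\tilde Z_A-Z_A\|\le C_\theta/J$ on $[0,s_0]$ for $|A|\ge2$. This proves \eqref{compare}.

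\medskip\noindent\textbf{Step 4. The initial layer.}
Call a smooth complex valued function $\alpha$ an \emph{amplitude} if it is supported in the coordinate cube and $\|\alpha\|_{C^j}\le C_jH^{-j}$ for all $j$. A \emph{packet} is a sum of boundedly many terms
\[
\alpha(x)\,s^je^{-\lambda s}e^{\ii kx_1/h},
\]
where $\alpha$ is an amplitude and $j\ge0$, $\lambda\ge1$ and the frequency $k$ are bounded integers. Packets are $O(e^{-s/2})$, and products of packets are packets. We have
\begin{equation}\label{wkb}
h^2\Delta(\alpha e^{\ii kx_1/h})=(-k^2\alpha+\theta\alpha^\sharp)e^{\ii kx_1/h},
\end{equation}
where $\alpha^\sharp=2\ii kH\langle\nabla x_1,\nabla\alpha\rangle+\ii kH\alpha\Delta x_1+\theta H^2\Delta\alpha$ is again an amplitude.

Consider an equation $(\partial_s-h^2\Delta)z=F$ whose source and initial value are given by packets with nonzero frequencies. Replace $-h^2\Delta$ by $k^2$ in each term and solve the resulting ordinary differential equations. This gives a packet $z^0$ with the same frequencies. By \eqref{wkb}, its residual is $\theta$ times such a packet. Correct it three more times in the same way, with zero initial values, and bound the effect of the last residual by Duhamel's formula. We obtain
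\begin{equation}\label{linearwkb}
z=z^0+\theta z^1+O(\theta^4),\qquad s\ge0,
\end{equation}
where $z^1$ is a packet with the same frequencies.

We claim that for proper $A$ and $0\le s\le s_0$,
\begin{equation}\label{expansion}
Z_A=(-1)^{\lfloor|A|/2\rfloor}\Big(\prod_{i\in A}\alpha_i\Big)\sum_{k\in F_A}c_{A,k}(s)e^{\ii kx_1/h}+\theta Z_A^1+O(\theta^4).
\end{equation}
Here the first term and $Z_A^1$ are packets with frequencies in $F_A$. The functions $c_{A,k}$ depend only on $A,k,n,a$, and are strictly positive for $s>0$.

For singletons this is \eqref{linearwkb}, with $c_{A,k}=e^{-k^2s}/2$. For larger $A$, insert the induction hypothesis and $Z_\emptyset=a$ into \eqref{reduced}. Every leading triple has at least two proper members. So the terms that contain a remainder total $O(\theta^4e^{-s/2}+\theta^8)$, and their integral over $[0,s_0]$ is $O(\theta^4)$. The other terms are packets with frequencies in $F_{A_1}+F_{A_2}+F_{A_3}=F_A$. By \eqref{parity} and $a>0$, the main terms of all leading triples have the same sign $(-1)^{\lfloor|A|/2\rfloor}$. Solving $(\partial_s+k^2)c_{A,k}=(\text{positive source})$ with zero initial value preserves positivity. Thus \eqref{resonance} and \eqref{linearwkb} prove \eqref{expansion}.

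For $A=[n]$ the source has the same description, but it now contains the frequency zero. The main term of that frequency is $(-1)^{\lfloor n/2\rfloor}c_*(s)\alpha_1\cdots\alpha_n$, where $c_*$ is a fixed integrable function, positive for $s>0$. By \eqref{linearwkb}, the main terms with nonzero frequencies contribute $O(e^{-s_0/2}+\theta^4)=O(\theta^4)$ at $s_0$. All other terms have time integral $O(\theta)$. Together with \eqref{compare} and \eqref{expansion}, this gives, at $s=s_0$,
\begin{equation}\label{layer}
\max_{A\ \rm proper}\|X_A\|\le C\theta^4,\qquad(-1)^{\lfloor n/2\rfloor}X_{[n]}=\Psi+O(\theta),
\end{equation}
where
\[
\Psi=\int_0^{s_0}c_*(s)\,e^{(s_0-s)h^2\Delta}(\alpha_1\cdots\alpha_n)\,ds.
\]
By \eqref{square} and \eqref{mass}, we have $0\le\Psi\le C$ and $\int_\M\Psi\ge c$.

\medskip\noindent\textbf{Step 5. Later times.}
We return to the variable $t$ and show that later interactions cannot cancel $\Psi$. Put $Y=(-1)^{\lfloor n/2\rfloor}X_{[n]}$ and $\mu(t)=\max_{A\ \rm proper}\|X_A(t)\|$. For small $\theta$, \eqref{layer} gives $\mu(t_0)<\theta^3$. Let $t^*\le T$ be maximal such that
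\begin{equation}\label{boot}
\mu(t)\le\theta^3t_0/t,\qquad t_0\le t\le t^*.
\end{equation}
On this interval $h^{-2}\mu\le\Theta\theta/t$ and $\int h^{-2}\mu^2\,dt\le\Theta\theta^4$.

In the equation for $X_{[n]}$, a triple that contains $[n]$ has its two other members equal. Every other triple has at least two proper members. Since $|X_\emptyset|\le1$, it follows that
\begin{equation}\label{Yeq}
(\partial_t-\Delta-V)Y=O(h^{-2}\mu^2),\qquad V=1-u_{[n]}^2-3\sum_{A\ne[n]}u_A^2\in[-2,1].
\end{equation}
In particular $\|Y\|\le C$ on $[t_0,t^*]$.

For proper $A$, every triple in \eqref{system} has a proper member, and every leading triple has two. Therefore
\[
\|(\partial_t-\Delta)X_A\|\le C\mu+Ch^{-2}\mu^2\le C(1+\theta/t)\mu.
\]
Gronwall's inequality gives $\mu(t)\le C\mu(t_j)$ for $t_j\le t\le\min(t_{j+1},t^*)$. If $t_{j+1}\le t^*$, Duhamel's formula and \eqref{quarter} then give, for small $\theta$,
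\[
\mu(t_{j+1})\le\big(\tfrac14+C(t_j+\theta)\big)\mu(t_j)\le\tfrac12(1+2Ct_j)\mu(t_j).
\]
The times $t_j\le T$ have sum at most $2T$. Hence $\mu(t)\le C\theta^4t_0/t$ on $[t_0,t^*]$. For small $\theta$ this is strictly stronger than \eqref{boot}, so $t^*=T$.

Now apply Duhamel's formula to \eqref{Yeq}. By \eqref{layer} and the lower bound for the heat kernel,
\[
Y(T)\ge e^{-2T}e^{(T-t_0)\Delta}\Psi-C\theta\ge c-C\theta
\]
at every point of $\M$. We fix $\theta$ so that this is at least $c/2$, and then fix $J$, $\epsilon_0$ and $c_0$ as required above. Since $nr+2\lfloor n/2\rfloor=\kappa_m$, we obtain
\[
|u_{[n]}(T)|\ge\tfrac c2\rho_n=\tfrac c2\,\epsilon_0^n(\theta c_0)^{\kappa_m}K^{-\kappa_m/d},
\]
which is \eqref{top}. Condition \eqref{order} was used only for $g_1,\dots,g_n$, whose supports are separated by a fixed multiple of $K^{-1/d}$. This proves the last assertion.
\end{proof}

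\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\kappa=\kappa_m$. Let $0<\tau\le\min(1,T)$ be a small constant, fixed below, and let $h^2\le\tau$. For continuous functions on $\M\times[0,\tau]$ define
\[
\|w\|_{(\gamma)}=\sup_{0\le t\le\tau}\omega(t)^\gamma\|w(t)\|,\qquad\omega(t)=1+t/h^2.
\]

\medskip\noindent\textbf{Step 1. A decaying solution operator.}
Set
\[
\Gr F(t)=\int_0^te^{(t-s)\Delta}Q_{s+h^2}F(s)\,ds-\int_t^\tau e^{(t-s)\Delta}P_{s+h^2}F(s)\,ds.
\]
Then $\Gr F(0)\in U(2h^{-2})$ and
\begin{equation}\label{mild}
\Gr F(t)=e^{t\Delta}\Gr F(0)+\int_0^te^{(t-s)\Delta}F(s)\,ds.
\end{equation}
By \eqref{filters}, the operator in the second integral defining $\Gr$ has norm at most $C$. The operator in the first has norm at most $Ce^{-\omega(t)/(2\omega(s))}\le C_\gamma(\omega(s)/\omega(t))^\gamma$. So for $\gamma\ge2$,
\[
\|\Gr F(t)\|\le C_\gamma h^2\omega(t)^{1-\gamma}\|F\|_{(\gamma)}.
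\]
Since $h^2\omega\le2\tau$, we obtain, with $C$ independent of $h$ and $\tau$,
\begin{equation}\label{green}
\|\Gr F\|_{(\kappa)}\le C\tau\|F\|_{(\kappa)},\qquad\|\Gr F\|_{(\kappa)}\le Ch^2\|F\|_{(\kappa+1)}.
\end{equation}
Note also that $\|w\tilde w\|_{(\kappa+1)}\le\|w\|_{(\kappa)}\|\tilde w\|_{(\kappa)}$.

\medskip\noindent\textbf{Step 2. The correction.}
Write $f=p+g$, with $p=P_{h^2}f$ and $g=Q_{h^2}f$. Choose $R_1$, independent of $h$, with $\|p\|\le R_1-1$ whenever $\|f\|\le R$. For $q\in U(2h^{-2})$ with $\|q\|\le R_1$, put $v(t)=S_tq$ and consider
\begin{equation}\label{LP}
w=e^{t\Delta}g+\Gr\big[(1-3v^2)w-3vw^2-w^3\big].
\end{equation}
By \eqref{jackson}, $\|e^{t\Delta}g\|_{(\kappa)}\le Ch^r$. By \eqref{green}, we can fix $\tau$ so that the right side is $\frac12$-Lipschitz in $w$ on the unit ball of $\|\cdot\|_{(\kappa)}$. For small $h$ there is a unique solution in this ball, and $\|w\|_{(\kappa)}\le Ch^r$.

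Define $\Gamma(q,f)=w(0)-g\in U(2h^{-2})$. By \eqref{mild}, $v+w$ solves \eqref{AC} on $[0,\tau]$ with initial value $q+g+\Gamma(q,f)$. So \eqref{stable} gives
\begin{equation}\label{track}
\|S_T(q+g+\Gamma(q,f))-S_Tq\|\le e^T\|w(\tau)\|\le Ch^{2\kappa}.
\end{equation}
Replacing $q$ by $\tilde q$ changes the right side of \eqref{LP}, evaluated at this $w$, by at most $Ch^r\|q-\tilde q\|$. The contraction property and $r\ge1$ yield
\begin{equation}\label{Lip}
\|\Gamma(q,f)\|\le Ch,\qquad\|\Gamma(q,f)-\Gamma(\tilde q,f)\|\le Ch\|q-\tilde q\|.
\end{equation}

\medskip\noindent\textbf{Step 3. Polynomial features.}
Let $\mathcal H$ be the inverse of $w\mapsto w-\Gr[(1-3v^2)w]$, which has norm at most $2$. Define
\[
w_1=\mathcal H(e^{t\Delta}g),\qquad
w_j=-\mathcal H\Gr\Big[3v\sum_{j_1+j_2=j}w_{j_1}w_{j_2}+\sum_{j_1+j_2+j_3=j}w_{j_1}w_{j_2}w_{j_3}\Big],\quad j\ge2,
\]
where all indices are positive. For fixed $q$, the function $w_j$ is a homogeneous polynomial of degree $j$ in $f$.

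Put $\beta(j)=jr+2\lfloor j/2\rfloor$. This is an increasing function with $\beta(0)=0$ and $\beta(m+1)=\kappa$. By \eqref{parity},
\[
2+\beta(j_1)+\beta(j_2)+\beta(j_3)\ge\beta(j_1+j_2+j_3),\qquad j_1,j_2,j_3\ge0.
\]
The second bound in \eqref{green} and induction give $\|w_j\|_{(\kappa)}\le Ch^{\beta(j)}$ for $j\le m$. The sum $w_1+\dots+w_m$ satisfies \eqref{LP} up to $\Gr$ applied to quadratic and cubic products of total degree at least $m+1$. By the same estimates this residual is $O(h^\kappa)$. By contraction, the sum differs from $w$ by $O(h^\kappa)$. Hence
\[
\Gamma_m(q,f):=(w_1+\dots+w_m)(0)-g\in U(2h^{-2})
\]
is continuous in $(q,f)$, is a polynomial of degree at most $m$ in $f$, and satisfies
\begin{equation}\label{taylor}
\|\Gamma(q,f)-\Gamma_m(q,f)\|\le Ch^\kappa.
\end{equation}

\medskip\noindent\textbf{Step 4. The encoder.}
The outputs are the spectral coefficients of
\[
q_0=p,\qquad q_{j+1}=p-\Gamma_m(q_j,f),\quad0\le j<\kappa.
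\]
For small $h$, \eqref{Lip} and \eqref{taylor} give $\|q_j\|\le R_1$, so these functions are well defined and continuous in $f$. They form an encoder of order $m$ with $(\kappa+1)\dim U(2h^{-2})$ outputs. By \eqref{weyl} this number is at most $K$ if $h$ is a sufficiently large constant multiple of $K^{-1/d}$.

Let $d_j=\|q_j+\Gamma(q_j,f)-p\|$. Then $d_0\le Ch$ and $\|q_{j+1}-q_j\|\le d_j+Ch^\kappa$. Therefore
\[
d_{j+1}=\|\Gamma(q_{j+1},f)-\Gamma_m(q_j,f)\|\le Chd_j+Ch^\kappa,
\]
and so $d_\kappa\le Ch^\kappa$. For $q=q_\kappa$ this says that $f$ is within $Ch^\kappa$ of $q+g+\Gamma(q,f)$. By \eqref{stable} and \eqref{track}, $\|S_Tf-S_Tq\|\le Ch^\kappa$.

The only properties of the continuous function $f$ that we needed are $\|f\|\le R$ and $\|Q_{h^2}f\|\le Ch^r$. Using a partition of unity, form from sufficiently dense samples a linear approximant $If$ with $\|If\|\le R$ and $\|If-f\|\le h^\kappa$ for all $f\in W$. Both properties hold for $If$. Applying the encoder to $If$ and using \eqref{stable} gives the statement about samples.
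\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
We may assume that $K$ is large. Take $h=CK^{-1/d}$ with $\dim U(2h^{-2})\le K$. Then $g=f-\tilde f$ satisfies $g=Q_{h^2}g$, so $\|e^{t\Delta}g\|\le Ch^re^{-t/(4h^2)}$ by \eqref{jackson}.

Put $u=S_tf$ and $\tilde u=S_t\tilde f$. The difference $z=u-\tilde u$ solves $z_t=\Delta z+Vz$, where $V=1-u^2-u\tilde u-\tilde u^2$ is bounded in $C^r$ on $[0,T]$. Let $\psi$ solve the backward equation $-\psi_t=\Delta\psi+V\psi$, with $\psi(T)$ smooth and $\|\psi(T)\|_{L_1}\le1$. The parabolic facts of Section 2 show that $\psi$ is bounded in $L_1$ on $[0,T]$, in the supremum norm on $[0,3T/4]$, and in $C^r$ on $[0,T/2]$. Differentiating the pairings of $\psi$ with $z$ and with $e^{t\Delta}g$ gives
\[
\langle z(T),\psi(T)\rangle=\langle e^{T\Delta}g,\psi(T)\rangle+\int_0^T\langle e^{t\Delta}g,V\psi\rangle\,dt.
\]
The first term and the integral over $[T/2,T]$ are $O(e^{-T/(8h^2)})$. For $t\le T/2$, \eqref{jackson} gives
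\[
|\langle e^{t\Delta}g,V\psi\rangle|=|\langle e^{t\Delta}g,Q_{h^2}(V\psi)\rangle|\le Ch^{2r}e^{-t/(4h^2)}.
\]
Integrating and taking the supremum over $\psi(T)$ yields $\|z(T)\|\le Ch^{2r+2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ZD}]
Move any activation of the dense layer into the decoder. Each of the $2K$ features is then a constant plus a sum of continuous terms, each depending on $f$ in a set of diameter at most $\varrho L^{-1/d}$. Let $c$ be the constant of Theorem \ref{thm:lower} for $m=1$.

If $\varrho L^{-1/d}<c(2K)^{-1/d}$, no such set meets two supports at distance at least $c(2K)^{-1/d}$. So \eqref{order} holds for these supports, and the last assertion of Theorem \ref{thm:lower} applies. Otherwise $L\le2(\varrho/c)^dK$. In that case we apply Theorem \ref{thm:lower} to $f\mapsto\vec F$, which is an encoder of order one with $L$ outputs.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fno}]
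List the $DwM$ scalar coefficients in \eqref{fno} layer by layer. By induction, $v_l(x)$ is a continuous function of $x$, $f(x)$ and the coefficients of the earlier layers. When these are fixed, each coefficient of $v_l$ has the form $\int G(x,f(x))\,d\mu(x)$. So the list is an encoder of order one. The output at $x$ is a function of this list, $x$ and $f(x)$, and Theorem \ref{thm:lower} applies with $K=DwM$.
\end{proof}

\end{document}
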